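\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{From Indifference to Indistinguishability:\\
A Short Proof of the Any Kernel Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts are outcome indistinguishable when no test in a given class can tell the true outcomes from coins tossed with the forecast probabilities. Dwork, Hays, Immorlica, Perdomo, and Tankala showed that their Any Kernel algorithm achieves this online for every reproducing kernel Hilbert space of tests, with an error bound that adapts to the variance of the forecasts.

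We give a short proof of their theorem by coupling. The algorithm leaves the adversary indifferent between the two outcomes, so in the analysis we may replace her move by a coin toss. The error bound is then the variance of that coin. We also show that the algorithm's binary search halts for unbounded kernels, and we make precise when its running time bound is compatible with determinism.
\end{abstract}

\section{Introduction}

A platform that predicts whether two of its members will connect has no fixed distribution to learn. The network keeps changing, partly in response to the predictions. The platform can still ask that its forecasts survive an audit. \emph{Outcome indistinguishability} (OI)~\cite{oi} formalizes this request: the residuals $y_t-p_t$ should be nearly uncorrelated with every test $f(x_t,p_t)$ in a chosen class. When the tests are indicators of groups and of ranges of predictions, this is \emph{multicalibration}~\cite{hkrr}.

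Dwork, Hays, Immorlica, Perdomo, and Tankala~\cite{source} proved that one algorithm passes such an audit for any reproducing kernel Hilbert space (RKHS) of tests, including tests that are discontinuous in $p$. Their results on link prediction and omniprediction rest on this theorem. Apart from an additive $1$ under a square root, its bound is the one that a variance computation would give if each $y_t$ were an \emph{honest coin}, that is, a Bernoulli variable of mean $p_t$. We prove the theorem by reducing it to that computation.

\subsection{Our contributions and related work.}

Our contribution is a simpler proof of \cite[Theorem~3.2]{source}, for all kernels and with the same constants. It uses the variance of a Bernoulli variable, the usual coupling of two coins, and Cauchy--Schwarz. We also settle two details of the statement. The tolerance in~\cite{source} refers to a prediction that has not yet been made, so we use a stopping rule that is always well defined (Remark~\ref{rem:tolerance}). In addition, determinism holds for every continuous kernel and the running time bound holds for every bounded kernel, but having both at once takes more than continuity (Remark~\ref{rem:time}).

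\paragraph{Relation to the calibration literature.}
The squared-norm potential and the function $S_t$ below come from Vovk's $\mathrm{K29}^*$ algorithm~\cite{k29}. Mixing two nearby forecasts so that the outcome cancels is the forecast hedging of Foster and Hart~\cite{fh}, which goes back to~\cite{foster,kf}. The principle that a forecaster can do as well against an adversary as against honest coins is also old. It underlies Levin's neutral measures~\cite{levin}, defensive forecasting~\cite{vts}, and Hart's minimax proof of calibration~\cite{hart}. Vovk~\cite{unified} proves a general near-deterministic form of it using the Knaster--Kuratowski--Mazurkiewicz theorem and a partition of unity. What we add is the observation that, for the Any Kernel algorithm, a direct coupling establishes this principle and replaces the algebra of the existing analysis.

\paragraph{Paper organization.}
Section~\ref{sec:problem} fixes the protocol. Section~\ref{sec:oi} contains the theorem, its complete proof, and a comparison with the proofs in~\cite{source,pr,fp1,fp2}. Section~\ref{sec:omni} records the consequence for omniprediction. Appendix~\ref{app:lower} supports Remark~\ref{rem:time} and is not used in the proof.

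\subsection{Overview of technical results.}

The errors of all tests are controlled by a single vector in the RKHS, the sum of the feature vectors weighted by the residuals. Think of the adversary as trying to increase its squared length. The quantity $2S_t(p)$ is how much she prefers outcome $1$ to outcome $0$ when the forecast is $p$.

If she prefers the same outcome at $p=0$ and at $p=1$, the algorithm predicts that outcome with certainty, and her best move is an honest coin. Otherwise it mixes two nearby forecasts so that she has no preference. Her move can then be replaced by a coin whose bias is one of the two forecasts, and this coin almost always agrees with an honest one.

\section{The Online Prediction Problem}\label{sec:problem}

\paragraph{Prediction protocol.}
In round $t$, the adversary reveals features $x_t$ from a set $\cX$, and the learner announces a finitely supported distribution $\Delta_t$ on $[0,1]$. The adversary chooses $y_t\in\{0,1\}$ knowing $\Delta_t$ and all earlier rounds. The prediction $p_t\sim\Delta_t$ is then drawn with fresh randomness.

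\paragraph{Notation.}
We write $z_t=(x_t,p_t)$. We fix an arbitrary strategy for the adversary, including any private randomness. As in the proof in~\cite{source}, the expectations in the theorem are over the learner's draws, so they are finite sums. Remark~\ref{rem:pathwise} gives a version that holds on each transcript. Arithmetic operations have unit cost, and an evaluation of a kernel $k$ costs $\mathsf{time}(k)\ge1$.

\section{Online Outcome Indistinguishability via Coupling}\label{sec:oi}

\subsection{The algorithm.}

\paragraph{Background on reproducing kernel Hilbert spaces.}
A kernel $k$ on $\cX\times[0,1]$ is a symmetric positive semidefinite function of two points. Its RKHS $\cF$ is a Hilbert space of functions that contains each $\Phi(z)=k(\cdot,z)$ and satisfies $f(z)=\langle f,\Phi(z)\rangle$ for all $f\in\cF$~\cite{aronszajn}. In particular, $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$. The kernel is \emph{forecast-continuous} if $k((x,p),(x',p'))$ is continuous in $(p,p')$ for all $x,x'$.

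\paragraph{Description of algorithm.}
Figure~\ref{fig:alg} states the algorithm. Its randomized mode accepts any kernel, and its deterministic mode accepts any forecast-continuous kernel. The distribution in Step~3(b) exists because $0$ lies between $S_t(u)$ and $S_t(v)$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{center}\underline{The Any Kernel algorithm}\end{center}
\textbf{Input:} A kernel $k$ on $\cX\times[0,1]$, and a mode.

\smallskip
In round $t=1,2,\dots$, with $\eps_t=1/(4t^2)$:
\begin{enumerate}
\item Let
\[
S_t(p)=\sum_{i<t}k((x_t,p),z_i)(y_i-p_i)+\big(\tfrac12-p\big)\,k((x_t,p),(x_t,p)).
\]
\item If $S_t(0)$ and $S_t(1)$ are both positive, predict $1$. If both are negative, predict $0$.
\item Otherwise bisect $[0,1]$ repeatedly, keeping a half whose ends $u,v$ satisfy $S_t(u)S_t(v)\le0$. Name the ends so that $|S_t(u)|\le|S_t(v)|$.
\begin{enumerate}
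\item \emph{Deterministic mode.} Stop when $|S_t(u)|\le\eps_t$, and predict $u$.
\item \emph{Randomized mode.} Stop when $|u-v|\le t^{-3}$ and $|u-v|\,|S_t(u)|\le\eps_t$. Announce a distribution $\Delta_t$ on $\{u,v\}$ under which $S_t$ has mean zero.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The algorithm of~\cite{source}, with the stopping rule discussed in Remark~\ref{rem:tolerance}.}
\label{fig:alg}
\end{figure}

\paragraph{Guarantees of algorithm.}
The following is the main theorem of~\cite{source}.

\begin{theorem}\label{thm:main}
Let $k$ be any kernel on $\cX\times[0,1]$, with RKHS $\cF$. The algorithm halts in every round, and for all $T$ and all $f\in\cF$,
\begin{equation}\label{eq:main}
\left|\sum_{t=1}^T\E\big[f(z_t)(y_t-p_t)\big]\right|
\le\|f\|\sqrt{1+\sum_{t=1}^T\E\big[p_t(1-p_t)\,k(z_t,z_t)\big]}.
\end{equation}
In deterministic mode, $\Delta_t$ is a point mass. In randomized mode, it is supported on at most two points, at distance at most $t^{-3}$. If $k(z,z)\le B$ for all $z$, where $B\ge1$, then round $t$ of the randomized mode takes time $\cO(t\log(2tB)\,\mathsf{time}(k))$.
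\end{theorem}

\begin{proof}
\emph{The error bound.}
Let $R_t=\sum_{i\le t}(y_i-p_i)\Phi(z_i)$. Condition on everything that precedes the draw of $p_t$, including $y_t$, and put
\[
N(p,y)=\|R_{t-1}+(y-p)\Phi(x_t,p)\|^2 .
\]
Then $N(p_t,y_t)=\|R_t\|^2$, and $N(p,1)-N(p,0)=2S_t(p)$ as a difference of squares. Take $U$ uniform on $[0,1)$ and independent of $p_t$, and let $Y_q=1\{U<q\}$, a coin of bias $q$. We claim that the true outcome is hardly worse than the honest coin:
\begin{equation}\label{eq:coin}
\E N(p_t,y_t)\le\E N(p_t,Y_{p_t})+2\eps_t .
\end{equation}
In Step~2, $Y_{p_t}=p_t$ is the outcome that maximizes $N(p_t,\cdot)$. In Step~3(a), the two values of $N(p_t,\cdot)$ are within $2\eps_t$ of each other. In Step~3(b), $\E N(p_t,0)=\E N(p_t,1)$, so $y_t$ may be replaced by any coin independent of $p_t$. Replace it by $Y_v$. This differs from $Y_{p_t}$ only if $p_t=u$ and $U$ falls between $u$ and $v$. That event has probability at most $|u-v|$, and on it $N$ changes by $2|S_t(u)|$. This proves~\eqref{eq:coin}.

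Given $p_t$, the variable $Y_{p_t}-p_t$ has mean zero and variance $p_t(1-p_t)$. Hence~\eqref{eq:coin} reads
\[
\E\|R_t\|^2\le\|R_{t-1}\|^2+\E\big[p_t(1-p_t)\,k(z_t,z_t)\big]+2\eps_t .
\]
Remove the conditioning and sum over $t$, using $\sum_t2\eps_t<1$. This gives~\eqref{eq:main}, whose left side is $|\E\langle f,R_T\rangle|\le\|f\|\,(\E\|R_T\|^2)^{1/2}$.

\medskip\noindent
\emph{The search.}
The claims about $\Delta_t$ hold by construction once the search stops. If $k$ is forecast-continuous, the intervals shrink to a point $c$ with $S_t(c)^2\le0$, so $S_t(u)\to0$ and the search stops. If $k(z,z)\le B$ for all $z$, then $|k|\le B$ and $|S_t|\le tB$. Step~3(b) then stops within $\lceil\log_2(4Bt^3)\rceil$ bisections, each of which costs $t$ kernel evaluations.

For an unbounded kernel, Step~3(b) stops provided that $|S_t(u)|$ stays bounded as the interval shrinks. The first bisection makes $\frac12$ an end. If it remains one, then $|S_t(u)|\le|S_t(\frac12)|$. Otherwise the interval eventually lies on one side of $\frac12$, at distance at least some $\gamma>0$. One of its ends $p$ then has $(\frac12-p)S_t(p)\le0$. With $w=(\frac12-p)\Phi(x_t,p)$,
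\[
\gamma\,|S_t(u)|\le-\big(\tfrac12-p\big)S_t(p)=-\langle R_{t-1},w\rangle-\|w\|^2\le\tfrac14\|R_{t-1}\|^2 .\qedhere
\]
\end{proof}

\subsection{Discussion.}

\begin{remark}[The original stopping rule]\label{rem:tolerance}
In~\cite{source}, the search stops when $|S_t(u)|$ (deterministic mode) or $|u-v|$ (randomized mode) is at most $1/(10t^3B_t)$. There $B_t=\max_{i\le t}k(z_i,z_i)$, which depends on the prediction being sought. The analysis uses $B_t$ as a number for which $|S_t|\le tB_t$ at an end of the final interval. For any such number $B_t\ge1$, for example $B_t=B$, the original stopping conditions imply ours. Our proof of~\eqref{eq:main} only needs our conditions to hold when the search ends, so it covers that rule without change.
\end{remark}

\begin{remark}[Determinism and running time]\label{rem:time}
The running time in~\cite{source} is stated without reference to the mode. It cannot hold in deterministic mode for all bounded forecast-continuous kernels, as Proposition~\ref{prop:lower} shows. It does hold under a H\"older condition. Suppose that $\|\Phi(x,p)-\Phi(x,p')\|\le L|p-p'|^\alpha$ with $L\ge1$ and $0<\alpha\le1$. Then $|S_t(u)|\le|S_t(u)-S_t(v)|\le2tBL|u-v|^\alpha$, so Step~3(a) stops within $\cO(\alpha^{-1}\log(2tBL))$ bisections.
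\end{remark}

\begin{remark}[A bound on every transcript]\label{rem:pathwise}
One may want~\eqref{eq:main} for every transcript $\{(x_t,\Delta_t,y_t)\}$, with the $t$-th expectation on each side taken over $p_t\sim\Delta_t$ alone, as in~\cite{fp2}. For this, average the $i$-th term of the sums defining $S_t$ and $R_t$ over $p_i\sim\Delta_i$. This at most doubles the number of kernel evaluations. Convexity gives $\|R_t\|^2\le\E_{p\sim\Delta_t}N(p,y_t)$, and the rest of the proof is the same.
\end{remark}

\paragraph{Comparison to prior work.}
The proof in~\cite{source} is already elementary, and both proofs control the same potential. The difference lies in what has to be computed. That proof expands $\|R_T\|^2$ into a double sum and symmetrizes it. It rewrites the diagonal using
\begin{equation}\label{eq:identity}
(y-p)^2=p(1-p)+(1-2p)(y-p),\qquad y\in\{0,1\},
\end{equation}
and regroups the remaining terms into products $S_t(p_t)(y_t-p_t)$. It then bounds their expectations through a hedging computation with the explicit mixture weights and a growth estimate for $S_t$. Our proof of~\eqref{eq:main} never forms these products, and so it needs neither the identity nor the regrouping nor the hedging computation. The growth estimate serves only to count bisections. The coupling also explains the two terms that~\eqref{eq:identity} produces: the factor $p(1-p)$ is the variance of the honest coin, and the correction $(\frac12-p)k$ in $S_t$ is what makes the adversary exactly indifferent.

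The shortest later arguments that we know concern neighboring statements. Perdomo and Recht~\cite{pr} replace the double sum by a one-round induction, as we do. Their argument for moment matching is very short, but it assumes continuous features and exact roots, and it yields $(y_t-p_t)^2$ in place of $p_t(1-p_t)$. Farina and Perdomo~\cite{fp1} allow discontinuous kernels and vector outcomes, again with squared residuals in the bound, and in~\cite{fp2} they recover this algorithm from a general reduction to online learning. Both papers delegate each round to a solver for expected variational inequalities. To obtain Theorem~\ref{thm:main} along these routes, one would restore~\eqref{eq:identity} for the variance term and the hedging computation for the two nearby points. These are the two steps that the coupling replaces.

\section{Online Omniprediction}\label{sec:omni}

For completeness, we deduce the omniprediction recipe of \cite[Theorem~4.9]{source}, with the two kernels normalized. The reduction is that of~\cite{lossoi,source}, and we claim no novelty for it. For a loss $\ell(x,a,y)$, let $\partial\ell(x,a)=\ell(x,a,1)-\ell(x,a,0)$. Let $\pi_\ell(x,p)$ be an action that minimizes the expected loss when $y$ is a coin of bias $p$.

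\begin{corollary}
Let $k_1,k_2$ be kernels on $\cX\times[0,1]$, scaled so that $k_j(z,z)\le1$. Suppose that for all losses $\ell\in\mathcal L$ and comparators $h\in\mathcal H$, the function $\partial\ell(x,\pi_\ell(x,p))$ has norm at most $B_1$ in the RKHS of $k_1$, and $\partial\ell(x,h(x))$ has norm at most $B_2$ in the RKHS of $k_2$. Then the algorithm with kernel $k_1+k_2$ satisfies, for all $\ell\in\mathcal L$ and $h\in\mathcal H$,
\[
\sum_{t=1}^T\E\big[\ell(x_t,\pi_\ell(z_t),y_t)-\ell(x_t,h(x_t),y_t)\big]\le2(B_1+B_2)\sqrt T .
\]
\end{corollary}

\begin{proof}
Extend $\ell$ affinely in $y$. The excess loss $\ell(x,\pi_\ell(x,p),y)-\ell(x,h(x),y)$ is nonpositive at $y=p$, and its slope in $y$ is $f(x,p)=\partial\ell(x,\pi_\ell(x,p))-\partial\ell(x,h(x))$. It is therefore at most $f(x,p)(y-p)$. The RKHS of $k_1+k_2$ contains that of each summand, with no increase in norm~\cite{aronszajn}, so $\|f\|\le B_1+B_2$. Now~\eqref{eq:main} bounds the sum by $(B_1+B_2)\sqrt{1+T/2}$.
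\end{proof}

\appendix

\section{Continuity Alone Does Not Give a Fast Deterministic Algorithm}\label{app:lower}

The following adapts the example of Oakes and Dawid~\cite{oakes}. Finitely many evaluations cannot distinguish a step function from a steep continuous one.

\begin{proposition}\label{prop:lower}
Consider a deterministic algorithm that accesses $k$ only by evaluating it at points whose features have already been revealed. It cannot satisfy~\eqref{eq:main} with $\cO(t\log(2t))$ evaluations in round $t$ for every forecast-continuous kernel bounded by $1$, even if the implied constant may depend on the kernel.
\end{proposition}

\begin{proof}
Suppose that it does. Take $x_t=t$, $y_t=1\{p_t\le\frac12\}$, and $k(z,z')=g(z)g(z')$, where $g:\mathbb N\times[0,1]\to[-1,1]$ is constructed round by round. Then $g\in\cF$ and $\|g\|\le1$.

Let $\sigma(p)=1$ for $p\le\frac12$ and $\sigma(p)=-1$ otherwise. In round $t$, answer as if $g(t,\cdot)=\sigma$ until the algorithm predicts or has made $t^2$ evaluations. At that moment, fix $g(t,\cdot)$ to be a continuous function into $[-1,1]$ that agrees with $\sigma$ at the finitely many points queried, and at $p_t$ if it has been output. The resulting kernel is forecast-continuous, bounded by $1$, and consistent with all the answers.

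On this kernel, all but finitely many rounds use fewer than $t^2$ evaluations. In each such round, $g(z_t)(y_t-p_t)=\sigma(p_t)(y_t-p_t)\ge\frac12$. For $f=g$, the left side of~\eqref{eq:main} is thus at least $T/2-\cO(1)$, while the right side is at most $\sqrt{1+T/4}$. This is a contradiction.
\end{proof}

\end{document}
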